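# Label-noise variance grows with every neuron: a finite-size theorem for all covariances and depths

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide models can lose to narrow ones when labels are noisy. Xue, Whitecross and Mirzasoleiman explained this by computing the label-noise variance of a two-layer linear random feature model, in a limit with isotropic inputs and infinitely many samples per dimension. Their formula increases with width. We prove this monotonicity without taking any limit. For Gaussian inputs with any covariance, any ridge parameter and any number of random linear layers, adding one neuron strictly increases the label-noise variance whenever the sample size exceeds the rank of the features by at least 100. The condition is optimal up to the additive constant. For an arbitrary fixed training set, the same conclusion holds when the condition number of the sample covariance relative to the test covariance is below $17+12\sqrt2$, and this constant is sharp. We also bound the contribution of each neuron from both sides, which recovers the earlier formula.

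## 1 Introduction

Larger networks usually generalize better, but mislabeled data can reverse this trend. Xue et al. [1] observed the reversal on several architectures and traced it to the part of the variance that comes from label noise. Their main theorem evaluates this term for ridge regression on $p$ random linear features of $d$-dimensional isotropic Gaussian inputs. It requires $n,d,p\to\infty$ with $n/d\to\infty$, where $n$ is the sample size.

In that limit the sample covariance equals the population covariance, so the term increases with $p$ because the eigenvalues of the feature Gram matrix do. At finite $n/d$ the two covariances do not commute, and the term can decrease. The published version of [1] studies this regime numerically and leaves its explanation open.

We determine the sign of the effect of a single neuron at finite size. Our contributions are the following.

- For Gaussian inputs, each added neuron strictly increases the label-noise variance if $n\ge s+100$, where $s$ is the rank of the features. This holds for every covariance, ridge parameter and depth, and it fails at $n=s-1$ (Theorem 1).
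- For arbitrary data, we give a sharp condition-number criterion for the same conclusion. We also give a two-sided estimate for each increment, from which Theorem 1 of [1] follows (Theorem 2).
- When $n\ge d+100$, every positive noise level makes the optimal width finite, and more noise never makes it larger (Corollary 3).

## 2 Related Work

**Limiting formulas.** Yang et al. [2] computed the bias and noiseless variance in the limit used by [1]. Adlam and Pennington [3] and Lin and Dobriban [4] decomposed the variance for isotropic inputs at finite $n/d$. The latter also proved monotonicity and unimodality properties of the limiting curves for an orthogonal first layer. Bach [5] treated random projections under general covariance, and Zavatone-Veth and Pehlevan [6] treated deep Gaussian features by the replica method.

**Finite-size approximations.** Defilippis et al. [7] approximate the risk of random feature regression with relative error $\tilde O(n^{-1/2}+p^{-1/2})$, up to factors depending on the spectrum and the ridge. Kim [8] gives large-width expansions for a fixed design. One neuron typically changes the variance by less than the errors in these results, so they do not determine the sign of the change.

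**Exact monotonicity.** The closest result is due to Chen et al. [9]. Without a ridge, and with fewer features than samples, adding a feature cannot decrease the variance. Their proof compares two minimum-norm problems for each data set. That comparison fails under a positive ridge, even on average over a random layer, as Theorem 2(i) shows. Relatedly, weak features can act as extra regularization [10]. Nakkiran et al. [11] prove that the total risk decreases with the size of an orthogonal projection for isotropic inputs, provided the ridge is retuned at each size. We keep the ridge fixed, as in [1].

**Tools.** We use the leave-one-out formula, the Stein–Haff integration by parts for Wishart matrices [12], the argument behind Kantorovich's inequality, and the commutation of rotation-invariant factors [13]. The new step is a choice of Stein–Haff test function that absorbs the negative part of the increment.

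## 3 Every Neuron Adds Label-Noise Variance

Let $X\in\mathbb R^{d\times n}$ hold the training inputs, and let test inputs have second moment $\Sigma\succ0$. Given $X$, the labels $y$ have covariance $\sigma^2I$. A random matrix $W$, independent of the data, produces features $Z=WX$. Ridge regression with parameter $\lambda>0$ gives
$$f(x)=(Wx)^\top(ZZ^\top+\lambda I)^{-1}Zy .$$
The variance of $f(x)$ over the labels, averaged over $x$, is $\sigma^2v(W,X)$, where
$$v(W,X)=\operatorname{tr}\big[C\,ZZ^\top(ZZ^\top+\lambda I)^{-2}\big],\qquad C=W\Sigma W^\top .$$
For $\sigma>0$, put
$$V_X(W)=\sigma^2\,\mathbb E_W\,v(W,X),\qquad V(W)=\mathbb E_XV_X(W).$$
The quantity $V$ is $\mathrm{Variance}_{\rm noise}$ in [1].

We say that $W_-$ is obtained from $W$ by *removing a neuron* in either of two cases.

- **(a)** The matrices $OW$ and $W$ have the same law for every orthogonal $O$, with $W\neq0$ almost surely and $\mathbb E\|W\|^2<\infty$. The matrix $W_-$ is $W$ without its last row.
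- **(b)** $W=W_L\cdots W_1$ is a product of independent layers, each with i.i.d. centered Gaussian entries. The matrix $W_-$ is the product after deleting one neuron from any layer.

Case (a) includes Gaussian and orthogonal initialization. The remaining weights are never rescaled. In the model of [1], $W$ is $p\times d$ with i.i.d. $\mathcal N(0,1/d)$ entries, and we write $V(p)$.

### 3.1 A Constant Surplus of Samples Is Enough

**Theorem 1.** *Let the columns of $X$ be i.i.d. $\mathcal N(0,\Sigma)$, with any $\Sigma\succ0$.*

*(i) Let $W_-$ be obtained from $W$ by removing a neuron, and let $\operatorname{rank}W\le s$ almost surely. If*
$$n\ge\min\{s+100,\ 2s+23\},$$
*then $V(W)>V(W_-)$ for every $\lambda>0$. In particular, $V(p)>V(p-1)$ whenever $n\ge\min(p,d)+100$.*

*(ii) If $d\ge n+1$, then $V(n+1)<V(n)$ for all sufficiently small $\lambda$.*

The proof is in Appendices A.1–A.3. Thus the whole curve $p\mapsto V(p)$ increases at every ridge when $n\ge d+100$, and this is false whenever $n<d$. Even when $d$ is much larger than $n$, no covariance and no ridge can produce a descent before width $n-100$.

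The distribution of the inputs matters. For inputs uniform on $\{\pm1\}^d$ with $d\ge2$, the curve fails to be increasing at small $\lambda$, however large $n$ is (Appendix A.3). The cause is rare singular training sets. For general data we therefore condition on $X$.

### 3.2 Arbitrary Data Obey a Sharp Conditioning Threshold

Fix any $X$ of rank $d$. Let $\tau_-$ and $\tau_+$ be the smallest and largest eigenvalues of $n(XX^\top)^{-1}\Sigma$. Define
$$\kappa=\frac{\tau_+}{\tau_-},\qquad \rho=\max\Big\{\tau_+,\frac1{\tau_-}\Big\},\qquad V^\circ(W)=\frac{\sigma^2}{n}\,\mathbb E\operatorname{tr}\Big[C^2\big(C+\tfrac\lambda nI\big)^{-2}\Big].$$

**Theorem 2.** *Let $W_-$ be obtained from $W$ by removing a neuron. Write $\Delta V_X=V_X(W)-V_X(W_-)$, and define $\Delta V^\circ$ in the same way.*

*(i) If $\kappa<17+12\sqrt2$, then $\Delta V_X>0$ for every $\lambda>0$. For every $\kappa>17+12\sqrt2$, there is an example with orthogonal initialization in which $\Delta V_X<0$.*

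*(ii) For every $\lambda>0$, we have $|\Delta V_X-\Delta V^\circ|\le3(\rho^7-1)\,\Delta V^\circ$.*

The proof is in Appendix A.4. The inputs may be dependent, or may be the outputs of a frozen nonlinear network.

As an example, suppose $\Sigma^{-1/2}X$ comes from an i.i.d. array with mean zero, unit variance and finite fourth moment, and $n/d\to\psi>1$. The Bai–Yin theorem [14] gives $\kappa\to(\sqrt\psi+1)^2/(\sqrt\psi-1)^2$ almost surely. This is below the threshold exactly when $\psi>2$.

**Recovering the limiting formula.** Summing (ii) over neurons and averaging over $X$ gives
$$|V(p)/V^\circ(p)-1|\le3\,\mathbb E(\rho^7-1).$$
For Gaussian inputs and $n/d\to\infty$, the right side tends to zero uniformly in $p$, $\lambda$ and $\Sigma$. This follows from concentration of the extreme singular values of $G=\Sigma^{-1/2}X$ and from the bound $\mathbb P\big(\|G^+\|\ge e\sqrt n\,t/(n-d+1)\big)\le t^{-(n-d+1)}$, valid for $t\ge1$ and $n\ge d+4$ [15, Prop. 10.4].

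Now take $\Sigma=I/d$, $\lambda=\lambda_0n/d$, $\sigma^2=\sigma_0^2n/d$ and $p/d\to\gamma$. The Marchenko–Pastur law applied to $V^\circ$ gives Theorem 1 of [1]:
$$V(p)\to\frac{\sigma_0^2}2\left(\gamma+2\lambda_0+1-\frac{\gamma^2+(3\lambda_0-2)\gamma+2\lambda_0^2+3\lambda_0+1}{\sqrt{(\gamma+\lambda_0+1)^2-4\gamma}}\right).$$

### 3.3 More Noise Calls for a Narrower Model

Take the Gaussian first layer of [1] and inputs $\mathcal N(0,\Sigma)$. Let $y=X^\top\theta+\epsilon$, where $\epsilon$ is centered, $\mathbb E\|\theta\|^2<\infty$, and $\theta,\epsilon,X,W$ are independent. Put $\mathrm{Risk}(p)=\mathbb E(f(x)-\theta^\top x)^2$ for $p\ge1$.

**Corollary 3.** *Let $n\ge\min\{d+100,2d+23\}$ and $\lambda>0$.*

*(i) For $p<p'$, the difference $\mathrm{Risk}(p')-\mathrm{Risk}(p)$ is a strictly increasing affine function of $\sigma^2$.*

*(ii) For every $\sigma>0$, the risk attains its minimum at a finite width, and this minimum is strictly below $\lim_{p\to\infty}\mathrm{Risk}(p)$.*

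*(iii) If $p$ is optimal at noise level $\sigma$ and $p'$ is optimal at $\sigma'>\sigma$, then $p'\le p$.*

The proof is in Appendix A.5.

**Density.** In the pruned model of [1], as the masked layer becomes infinitely wide, density $\alpha$ acts by replacing $\lambda$ with $\lambda/\alpha$. Our results hold for every ridge, so they hold at every density $\alpha>0$ of that limiting model.

## 4 Discussion and Future Work

The mechanism proposed in [1] needs neither isotropy nor a large ratio $n/d$, and it acts one neuron at a time. We have not found the optimal additive constant in Theorem 1. The range $s\le n<\min\{s+100,2s+23\}$ remains open, and we conjecture that $n\ge s$ suffices. Our proofs also rely on rotation invariance of the layer being widened. A nonlinear activation on that layer would require a different argument.

## A Theoretical Results

**Notation.** In A.1, A.2 and A.4 we rescale $W$ so that $\lambda=1$. For a matrix $Z$ with $m$ rows and rank $s\ge1$, let $\ell_1,\dots,\ell_s$ be its nonzero squared singular values, and set $\ell_i=0$ for $i>s$. Put
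$$r_i=\frac1{1+\ell_i},\quad h_i=1-r_i,\quad P=\sum_{i\le s}r_i,\quad D=\sum_ir_ih_i,\quad M=\sum_ir_ih_i^2,\quad u=\frac{D^2}{PM}.$$
Cauchy–Schwarz gives $u\le1$.

Let $b$ be an independent uniform unit vector in $\mathbb R^m$, written in an eigenbasis of $ZZ^\top$. Define
$$\pi_i=\frac{r_ib_i^2}{\sum_{j\le m}r_jb_j^2},\qquad\langle g\rangle=\sum_i\pi_ig_i,\qquad U=\mathbb E_b\langle h^2\rangle,\qquad\nu=\frac{\mathbb E_b[\langle h\rangle^2]}U .$$
Each symbol $\chi_j^2$ denotes a fresh independent chi-square variable. For a standard normal $a$, we use the size-biasing identity $\mathbb E[a^2g(a^2)]=\mathbb E\,g(a^2+\chi_2^2)$.

We also use the Wishart eigenvalue density [16, Thm. 3.2.18]. With $n'\ge s$ degrees of freedom and an $s\times s$ scale matrix $C_0\succ0$, the unordered eigenvalues have density proportional to
$$J(\ell)\prod_i\ell_i^{(n'-s-1)/2}\prod_{i<j}|\ell_i-\ell_j|,\qquad J(\ell)=\int_{O(s)}e^{-\operatorname{tr}(C_0^{-1}O\operatorname{diag}(\ell)O^\top)/2}\,dO.\tag{1}$$
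The function $J$ decreases in every coordinate.

### A.1 The Effect of Removing One Neuron

**Lemma 4.** *In proving Theorems 1(i) and 2, we may replace $W_-$ by $(I-bb^\top)W$.*

*Proof.* We have $f(x)=x^\top KX(X^\top KX+\lambda I)^{-1}y$ with $K=W^\top W$, so only the law of $K$ matters. In case (a), replace $W$ by $OW$ with an independent Haar matrix $O$. Deleting the last row then gives the Gram matrix $W^\top(I-bb^\top)W$, with $b=O^\top e_m$.

In case (b), factor out the variances of the layers. Two successive layers of widths $p$ and $p'$ send a Gram matrix $K$, in law, to
$$K^{1/2}A_p^{1/2}A_{p'}A_p^{1/2}K^{1/2},$$
where $A_p,A_{p'}$ are independent standard $d\times d$ Wishart matrices with $p$ and $p'$ degrees of freedom. The matrices $A_p^{1/2}A_{p'}A_p^{1/2}$ and $A_{p'}^{1/2}A_pA_{p'}^{1/2}$ have the same spectrum, and both laws are invariant under orthogonal conjugation. Hence the laws coincide. We may therefore move the affected layer to the top, which gives case (a). ∎

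**Lemma 5.** *Let $h_i'$ correspond to $(I-bb^\top)Z$. Then*
$$\delta_1:=\sum_i(h_i-h_i')=\langle h\rangle,\qquad\delta_2:=\sum_i(h_i^2-h_i'^2)=2\langle h^2\rangle-\langle h\rangle^2.$$
*If $Z=WX$, then, in the eigenbasis of $ZZ^\top$,*
$$v(W,X)-\mathbb E_b\,v((I-bb^\top)W,X)=\mathbb E_b\sum_iC_{ii}\,r_i\pi_i\,(2h_i-\langle h\rangle).\tag{2}$$

*Proof.* Let $R=(I+ZZ^\top)^{-1}$ and $E=Rbb^\top R/(b^\top Rb)$. The inverse of the compression of $I+ZZ^\top$ to $b^\perp$, extended by zero, is $R'=R-E$. The two values of $v$ are $\operatorname{tr}[C(R-R^2)]$ and $\operatorname{tr}[C(R'-R'^2)]$.

We have $E_{ii}=r_i\pi_i$ and $E^2=\langle r\rangle E$. Therefore
$$(R-R^2)-(R'-R'^2)=E-RE-ER+E^2$$
has diagonal entries $r_i\pi_i(2h_i-\langle h\rangle)$. Its off-diagonal entries average to zero by sign symmetry, which proves (2).

Next, $\delta_1=1-\operatorname{tr}E=\langle h\rangle$. Taking the trace of the last display gives $\delta_1-\delta_2=\langle(1-h)(2h-\langle h\rangle)\rangle$, and the formula for $\delta_2$ follows. ∎

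**Lemma 6.** *We have $\mathbb E_b\langle h\rangle\le DU/M$ and $\nu\le\min\{1,\,u+2/P\}$.*

*Proof.* The weights $\pi_i$ do not depend on $\|b\|$, so take $b$ standard Gaussian. By size-biasing,
$$\mathbb E\pi_i/r_i=\mathbb E\Big(\sum_jr_jb_j^2+r_i\chi_2^2\Big)^{-1}.$$
These numbers are ordered in the same way as the $h_i$. Chebyshev's sum inequality with weights $r_ih_i$ gives $M\,\mathbb E\langle h\rangle\le DU$. Jensen's inequality gives $\nu\le1$.

For the remaining bound, start from $\sum_jr_jb_j^2(h_j-\langle h\rangle)\langle h\rangle=0$. Integrate by parts in each $b_j$, using $b_j\partial_{b_j}\langle h\rangle=2\pi_j(h_j-\langle h\rangle)$. This gives
$$\Big(\sum_{j\le m}r_j\Big)\mathbb E[\langle h\rangle^2]=D\,\mathbb E\langle h\rangle+2\,\mathbb E\big\langle r(h-\langle h\rangle)(h-2\langle h\rangle)\big\rangle .$$
The last bracket is at most $\langle(h-\tfrac32\langle h\rangle)^2\rangle\le\langle h^2\rangle$. Hence $P\nu\le D^2/M+2$. ∎

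### A.2 Proof of Theorem 1(i)

Condition on $W$. We may take $s$ to be its rank. Put $k=n+1-s\ge25$, and let $\Delta$ be the expectation over $X$ of the left side of (2). We must show that $\Delta>0$.

In this subsection, $Z$ has $n+1$ independent $\mathcal N(0,C)$ columns: the training features and one test feature. The quantities defined in the notation paragraph refer to this matrix. With $a$ standard Gaussian in $\mathbb R^{n+1}$, define
$$N=\sum_{i\le n+1}r_i=P+k,\quad t=\frac PN,\quad q=\sum_{i\le n+1}r_ia_i^2,\quad\omega=\mathbb E_aq^{-3},\quad\eta=1-\frac{16}{N-8}>0 .$$

The first lemma bounds $\Delta$ by a function of the eigenvalues alone.

**Lemma 7.** *With $Y=\eta(2-\nu)-2ut$, we have $\Delta\ge(n-1)\,\mathbb E[\omega UNY]$.*

*Proof.* Write $Z=[Z_0,z]$ and $Q=(I+Z^\top Z)^{-1}$. Block inversion gives
$$Qe_{n+1}/Q_{n+1,n+1}=\big(-(I+Z_0^\top Z_0)^{-1}Z_0^\top z,\ 1\big).$$
The expected squared norm of this vector is $1+\mathbb E_Xv(W,X)$. The law of $Z$ is invariant under right rotations, so we may replace $e_{n+1}$ by $a/\|a\|$. Since $\mathbb E\|a\|^{-2}=1/(n-1)$,
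$$1+\mathbb E_Xv(W,X)=(n-1)\,\mathbb E\,\varphi(h),\qquad\varphi(h)=\mathbb E_a\frac{\sum_ir_i^2a_i^2}{q^2}.$$
The same formula holds for $(I-bb^\top)W$. Thus $\Delta=(n-1)\,\mathbb E[\varphi(h)-\varphi(h')]$.

Order $h$ and $h'$ decreasingly, and let $\tilde h$ lie on the segment between them. Tildes denote quantities evaluated at $\tilde h$. Differentiation and size-biasing give
$$\frac{\partial\varphi}{\partial h_i}(\tilde h)=2\sum_{j\ne i}\tilde r_j(\tilde h_i-\tilde h_j)\,\omega_{ij},\qquad\omega_{ij}=\mathbb E\frac{a_i^2a_j^2}{\tilde q^3}=\mathbb E(\tilde q+\tilde r_i\chi_2^2+\tilde r_j\chi_2^2)^{-3}.$$
Rank-one interlacing gives $r_i\le\tilde r_i\le r_{i+1}$, where $r_{n+2}=1$. So $\tilde q$ lies stochastically between $q$ and $q+\chi_1^2$. By convexity,
$$\omega\ge\omega_{ij}\ge\mathbb E(q+\chi_5^2)^{-3}\ge\omega-15\,\mathbb E_aq^{-4}.$$
Gaussian integration by parts gives
$$\omega=N\,\mathbb E_aq^{-4}-8\,\mathbb E_a\Big[q^{-5}\sum_jr_j^2a_j^2\Big]\ge(N-8)\,\mathbb E_aq^{-4}.\tag{3}$$
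All these moments are finite because $q$ dominates a $\chi_k^2$ variable.

The term $j=i$ is zero, so we may include it in the sum with $\omega_{ii}=\omega$. Since $\tilde N\ge N$,
$$\frac{\partial\varphi}{\partial h_i}(\tilde h)\ge2\omega\Big[\Big(1-\frac{15}{N-8}\Big)N\tilde h_i-\tilde D\Big].$$
Also $h_i^2-\tilde h_i^2\le2(h_i-\tilde h_i)$, so
$$\tilde D-D=\sum_i(h_i^2-\tilde h_i^2)-\sum_i(h_i-\tilde h_i)\le\delta_2/2 .$$
Integrating along the segment and using $\delta_1\le1$, we obtain
$$\varphi(h)-\varphi(h')\ge\omega\Big[\Big(1-\frac{15}{N-8}\Big)N\delta_2-2D\delta_1-\delta_2\Big]\ge\omega\,[\eta N\delta_2-2D\delta_1].$$
By Lemmas 5 and 6, $\mathbb E_b\delta_2=U(2-\nu)$ and $D\,\mathbb E_b\delta_1\le D^2U/M=NutU$. ∎

If $n\ge2s+23$, then $k-P>24$, and
$$NY\ge N\eta-2P=k-P-\frac{16N}{N-8}>0.$$
This proves the theorem in that case.

When $n$ is close to $s$, the quantity $Y$ can be negative. The next lemma shows that $u$ cannot be too large on average. Put $c=1+t+t^2$.

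**Lemma 8.** *Let $F>0$ be a symmetric $C^1$ function of $(\ell_1,\dots,\ell_s)$, bounded by a polynomial. Suppose that each $\ell_i\partial_{\ell_i}\log F$ is bounded and is at most $B\ge0$. Then*
$$\mathbb E\Big[FM\Big(N(1+t-uc)+2+2B+\frac{16}P\Big)\Big]\ge0 .$$

*Proof.* Set
$$\mu=D\Big(\frac1N+\frac1P\Big),\qquad g(h)=h(h-\mu)^2,\qquad\psi_i=F\,g(h_i)\ge0 .$$
The nonzero eigenvalues have density (1), with $n'=n+1$ and $C_0$ the restriction of $C$ to its range. Multiply this density by $\psi_i$ and integrate the $\ell_i$-derivative of the product. The product is locally Lipschitz, vanishes at $\ell_i=0$ and decays exponentially, so the integral is zero. Since $\partial_{\ell_i}J\le0$, summing over $i$ gives
$$\mathbb E\Big[\sum_i\Big(2\partial_{\ell_i}\psi_i+(k-1)\frac{\psi_i}{\ell_i}\Big)+\sum_{i\ne j}\frac{\psi_i-\psi_j}{\ell_i-\ell_j}\Big]\ge0.\tag{4}$$
All sums in this proof run over indices at most $s$.

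We have $h_i/\ell_i=r_i$, $\partial_{\ell_i}h_i=r_i^2$ and $(h_i-h_j)/(\ell_i-\ell_j)=r_ir_j$. Add and subtract the diagonal terms of the double sum. The integrand in (4) becomes $F(T_0+T_1+T_2+T_3)$, where
$$\begin{aligned}
T_0&=\sum_{i,j}r_ir_j\big[h_i^2+h_ih_j+h_j^2-2\mu(h_i+h_j)+\mu^2\big]+k\sum_ir_i(h_i-\mu)^2,\\
T_1&=\sum_i\big[r_i^2g'(h_i)-r_i(h_i-\mu)^2\big],\\
T_2&=2\sum_ir_i(h_i-\mu)^2\,\ell_i\partial_{\ell_i}\log F,\\
T_3&=-4\sum_ir_i^2h_i(h_i-\mu)\,\partial_{h_i}\mu .
\end{aligned}$$

Expanding and inserting the value of $\mu$ gives
$$T_0=(N+P)M+D^2-2\mu(N+P)D+\mu^2NP=NM(1+t-uc).$$
For the other terms, note that
$$\sum_ir_i(h_i-\mu)^2=M\big(1-u(1-t^2)\big)\le M.$$
This gives $T_2\le2BM$. Next,
$$T_1=\sum_i\big[2r_i^2h_i(h_i-\mu)-r_ih_i(h_i-\mu)^2\big]\le2M .$$
Finally, since $D\le P\le N$,
$$|\partial_{h_i}\mu|=\Big|(1-2h_i)\Big(\frac1N+\frac1P\Big)+D\Big(\frac1{N^2}+\frac1{P^2}\Big)\Big|\le\frac4P.$$
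Cauchy–Schwarz then gives $T_3\le\frac{16}P\sum_ir_ih_i|h_i-\mu|\le16M/P$. ∎

**Completing the proof.** Assume $n\ge s+100$, so that $N\ge k\ge101$. Put
$$w=t(2-t)\in[0,1],\qquad\zeta=\frac{\eta w+2t}{c}.$$
Lemma 6 gives $\nu\le w(u+2/P)+1-w$. Hence
$$Y\ge\zeta(1+t-uc)+\big[\eta(1+w)-\zeta(1+t)\big]-\frac{4-2t}N .$$
The square bracket equals
$$\frac{(1-t)(1-t^2+t^3)}c-(1-\eta)\Big(1+\frac{wt^2}c\Big).$$
We bound it using three facts:

- $3(1-t^2+t^3)-c=(1-t)^2(3t+2)\ge0$;
- $wt^2/c\le t/3$, because $c\ge3t$;
- $N(1-t)=k$ and $N(1-\eta)\le16\cdot101/93<17.4$.

Since $17.4(1+t/3)+4-2t\le25.2$ on $[0,1]$, we obtain
$$NY\ge N\zeta(1+t-uc)+k/3-25.2.\tag{5}$$

We now apply Lemma 8 to $F=\omega\zeta U/M$. The factors $\omega$ and $\zeta$ are bounded, and $U/M\le1+\max_i\ell_i$. To bound the logarithmic derivative, write $\mathcal D_i=\ell_i\partial_{\ell_i}=h_ir_i\partial_{h_i}$ and treat each factor in turn.

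- We have $\mathcal D_i\log r_i=-h_i$ and $\mathcal D_i\log(r_ih_i^2)=2r_i-h_i$. Thus $|\mathcal D_i\log(\langle h^2\rangle/M)|\le|2r_i-h_i|+h_i\le2$. Averaging over $b$ gives $|\mathcal D_i\log(U/M)|\le2$.
- We have $\mathcal D_i\omega=3h_ir_i\,\mathbb E_a[a_i^2q^{-4}]$. Size-biasing and (3) give $0\le\mathcal D_i\log\omega\le3/(4(N-8))$.
- We have $-2\le\partial_t\log\zeta\le1/t$ and $0\le\partial_\eta\log\zeta\le1$. Also $\mathcal D_it=-h_ir_ik/N^2$ and $\mathcal D_i\eta=-16h_ir_i/(N-8)^2$. Since $r_i\le P=tN$, it follows that $-2\le\mathcal D_i\log\zeta\le1/(2N)$.

So Lemma 8 applies with $B=2.1$. Moreover $\zeta\le t(4-t)/c\le\min\{1.1,\,4t\}$, which gives
$$\zeta\,(2+2B+16/P)\le6.82+64/N<7.5 .$$
The lemma therefore yields $\mathbb E\big[\omega U\big(N\zeta(1+t-uc)+7.5\big)\big]\ge0$. Combining this with (5) and Lemma 7,
$$\Delta\ge(n-1)\,(k/3-32.7)\,\mathbb E[\omega U]>0 .$$
Averaging over $W$ finishes the proof. ∎

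### A.3 Proof of Theorem 1(ii) and the Sign-Vector Example

**Width $n$.** Condition on $W$. Then $C\succ0$, and the eigenvalues of $ZZ^\top$ have density (1) with $n'=s=n$. For $\lambda\le1$, consider the event that $\ell_1\in[\lambda,2\lambda]$ and $\ell_j\in[2j,2j+1]$ for all $j\ge2$. By (1), it has probability at least $c_W\sqrt\lambda$, where $c_W>0$ does not depend on $\lambda$. On this event,
$$v\ge\lambda_{\min}(C)\frac{\ell_1}{(\ell_1+\lambda)^2}\ge\frac{2\lambda_{\min}(C)}{9\lambda}.$$
Hence $V(n)\ge c'\lambda^{-1/2}$ for some $c'>0$.

**Width $n+1$.** Let $\Gamma=Z^\top Z$. Then
$$v\le\|C\|\operatorname{tr}(\Gamma+\lambda I)^{-1}\le n\lambda^{-1/4}\|C\|(\operatorname{tr}\Gamma^{-1})^{3/4}.$$
Given $X$, the matrix $\Gamma$ is Wishart, and $(\Gamma^{-1})_{ii}$ has the law of $d\,((X^\top X)^{-1})_{ii}/\chi_2^2$. In turn, $((X^\top X)^{-1})_{ii}$ is stochastically at most $1/(\lambda_{\min}(\Sigma)\chi^2_{d-n+1})$.

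Since $d-n+1\ge2$, the variable $\operatorname{tr}\Gamma^{-1}$ has all moments of order below one. The norm $\|C\|$ has all moments. Hölder's inequality gives $V(n+1)=O(\lambda^{-1/4})$, so $V(n+1)<V(n)$ for small $\lambda$. ∎

**Sign vectors.** Let the inputs be uniform on $\{\pm1\}^d$, with $d\ge2$. With positive probability, all training inputs equal one vector $x_1$. On that event, at width one, $v$ increases to $\|W\|^2/(n(Wx_1)^2)$ as $\lambda\downarrow0$. This limit has infinite mean, so $V(1)\to\infty$.

At width $d+4$, with $K=W^\top W$, we have $v\le\|K\|\|K^{-1}\|\operatorname{tr}(X^\top X)^+$. This bound does not involve $\lambda$. It is integrable because $\mathbb E\|K^{-1}\|^2<\infty$ and $X$ takes finitely many values. Hence $V(1)>V(d+4)$ for small $\lambda$.

### A.4 Proof of Theorem 2

We have $\tau_-ZZ^\top\preceq nC\preceq\tau_+ZZ^\top$. So $nC_{ii}=\tau_i\ell_i$ for some $\tau_i\in[\tau_-,\tau_+]$, and (2) becomes
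$$\Delta V_X=\frac{\sigma^2}n\,\mathbb E\big[2\langle\tau h^2\rangle-\langle\tau h\rangle\langle h\rangle\big].\tag{6}$$

**Positivity.** Rescaling $\Sigma$ does not change the sign, so assume $\tau_i\in[\kappa^{-1/2},\kappa^{1/2}]$. The AM–GM and Jensen inequalities give
$$\langle\tau h\rangle\langle h\rangle\le\tfrac14\langle(1+\tau)^2h^2\rangle\le\tfrac14\big(\kappa^{1/2}+\kappa^{-1/2}+2\big)\langle\tau h^2\rangle .$$
Thus (6) is positive when $\kappa^{1/2}+\kappa^{-1/2}<6$, which is the condition $\kappa<17+12\sqrt2$.

**Sharpness.** Let $n=d$ be even, and let $W$ be a $d\times d$ Haar orthogonal matrix. Set half of the $\tau_i$ equal to $\kappa^{1/2}$ and half equal to $\kappa^{-1/2}$. Take
$$\ell_i=\frac{\varepsilon}{1+\tau_i},\qquad X=\operatorname{diag}(\sqrt{\ell_i}),\qquad\Sigma=\operatorname{diag}(\tau_i\ell_i)/n.$$
As $\varepsilon\to0$, we have $\pi_i\to b_i^2$ and $h_i/\varepsilon\to1/(1+\tau_i)$. As $d\to\infty$, the sum of $b_i^2$ over each half tends to $1/2$ in probability. By bounded convergence, the expectation in (6), divided by $\varepsilon^2$, has iterated limit
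$$\frac{2\sqrt\kappa}{(1+\sqrt\kappa)^2}-\frac14 .$$
This is negative when $\kappa>17+12\sqrt2$.

**The two-sided bound.** The quantity $V^\circ$ equals $V_{X^\circ}$ for any design with $X^\circ X^{\circ\top}=n\Sigma$. For this design, (6) holds with all $\tau_i=1$.

Fix $W$, order both spectra, and use the same coordinates $b_i$ for both designs. By the min–max principle, corresponding $\ell_i$ agree within a factor $\rho$. The same then holds for $h_i$ and $r_i$, and the $\pi_i$ agree within a factor $\rho^2$.

Hence $A=\langle\tau h^2\rangle$ and $B=\langle\tau h\rangle\langle h\rangle$ agree with their counterparts $A^\circ$ and $B^\circ$ within factors $\rho^5$ and $\rho^7$. Since $B^\circ\le A^\circ$,
$$|(2A-B)-(2A^\circ-B^\circ)|\le(\rho^7-1)(2A^\circ+B^\circ)\le3(\rho^7-1)(2A^\circ-B^\circ).$$
Taking expectations proves (ii). ∎

### A.5 Proof of Corollary 3

The risk is the sum of $V(p)$ and a term that does not depend on $\sigma$. By Theorem 1, $\bar v(p)=V(p)/\sigma^2$ is strictly increasing, which proves (i). For (iii), adding the two optimality inequalities gives $(\sigma'^2-\sigma^2)(\bar v(p')-\bar v(p))\le0$, so $p'\le p$.

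For (ii), let $p\ge d+4$, and put $S=XX^\top$, $K=W^\top W$ and $T=(S+\lambda K^{-1})^{-1}$. The fitted coefficient vector is $TXy$. Its error is $-\lambda TK^{-1}\theta+TX\epsilon$.

We have $\|T\|\le\|S^{-1}\|$, and the resolvent identity gives
$$TST=S^{-1}-2\lambda S^{-1}K^{-1}S^{-1}+O\big(\lambda^2\|S^{-1}\|^3\|K^{-1}\|^2\big).$$
The standard inverse Wishart moments are
$$\mathbb EK^{-1}=\frac d{p-d-1}I,\qquad\mathbb E\|K^{-1}\|^2=O(p^{-2}),\qquad\mathbb E\|S^{-1}\|^3<\infty .$$
Therefore, as $p\to\infty$ with all other parameters fixed,
$$\mathrm{Risk}(p)=\frac{\sigma^2d}{n-d-1}-\frac{2\sigma^2\lambda d\;\mathbb E\operatorname{tr}(\Sigma S^{-2})}{p}+O(p^{-2}).$$
The risk approaches its limit strictly from below, so its minimum is attained at a finite width. ∎
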